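# Global and semiglobal high-gain tracking of moving KKT paths by event-triggered anchor-assisted neurodynamics under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Sun, Wang, and Zhong proposed a delayed network of residual-cancellation solvers, corrected impulsively toward an anchor, for time-varying strongly convex quadratic programs with second-order cone (SOC) constraints. Their tracking theorem is local, postulates an invariant domain with a uniformly regular Jacobian, and needs an impulsive-delay condition that bounds the residual gain from above. For the same network, this work replaces these three requirements by a lower bound on the gain. Their data assumptions and their local Karush–Kuhn–Tucker (KKT) error bound are retained. The gain threshold does not depend on the delays or on how small the smoothing parameter becomes. Above it, all nodes track the KKT path exponentially, up to smoothing bias and terms inversely proportional to the gain. The result is semiglobal for bounded measurable disturbances. It is global if the disturbances and the rate of the equality data are also Lipschitz. Under the original Jacobian bounds, no gain condition is needed when the initial error, disturbance, and delay mismatch are small. For programs without equality constraints and corrections close to full resets, an explicit global threshold is obtained and shown to be sharp up to an absolute constant.

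**Keywords:** time-varying second-order cone optimization; moving KKT path; residual-cancellation neurodynamics; event-triggered Top-$p$ correction; error bound; global tracking

**Mathematics Subject Classification:** 34D06, 34K45, 90C25, 93D25

## 1. Introduction

A robotic hand that holds an object under a changing load must keep solving a force-allocation problem. With exact Coulomb friction and a quadratic cost, this problem is a time-varying SOC program. An online solver should follow its solution when a contact unloads, and should recover after a fault has moved the solver far from that solution.

Continuous-time tracking theory is well developed for a single solver. Fazlyab et al. [5] proved global convergence of a prediction–correction interior-point flow; with equality constraints, they assume a uniformly bounded inverse KKT matrix. Davydov et al. [3] obtained tracking bounds for dynamics that contract in a fixed norm, and Vaquero and Cortés [11] studied regularized primal–dual flows. For static conic programs, smoothing functions go back to [6], and Dai et al. [2] recently established polynomial complexity of a smoothing Newton method.

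Coupling several solvers adds a difficulty. Wang and Slotine [12] showed that delayed diffusive coupling preserves contraction when it is compatible with the contraction metric. A Newton-type solver, however, contracts in residual coordinates, while the coupling acts on states. Recent event-triggered pinning results such as [1] assume globally Lipschitz node dynamics, and the Lipschitz constant of a smoothed Newton field can diverge as the smoothing vanishes.

The closest work is that of Wu et al. [13], who introduced the network studied here. Their main result [13, Theorem 5.3] assumes that all trajectories stay in a domain on which the Jacobian is uniformly invertible and uniformly Lipschitz. It also assumes that the anchor starts near the path and that an impulsive-delay condition holds. They observe that this condition fails for their nominal parameters. In fact, it forces the residual gain $\gamma$ below $0.87$ there, whereas the simulations use $\gamma=5$ (Remark 5.2).

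This paper analyzes the same network under the data assumptions and the local error bound of [13], for bounded smoothing schedules with bounded derivative. The main contributions are:

(i) A complete tracking estimate for all sufficiently large gains, without the three hypotheses above. It holds from any prescribed bounded set of initial histories. If the disturbances and the wrench rate are Lipschitz, one gain serves all initial histories (Theorem 5.2).

(ii) A local estimate with explicit constants (Theorem 5.1). Under the Jacobian bounds of [13], it applies to every gain and trigger when the initial error, disturbance, and delay mismatch are small. It also certifies the nominal four-contact parameters of [13] near the path.

(iii) A counterexample showing that, uniformly over graphs and Top-$p$ weights, the explicit ratio between residual gain and coupling strength is optimal up to an absolute constant (Theorem 6.1).

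The main step is a bound on the multipliers that uses no estimate of the inverse Jacobian. Several ingredients are classical: testing against a strictly feasible point [9], projection estimates for natural residuals [4], the Halanay and small-gain treatments of delays [7, 10], and dwell-time compensation of destabilizing jumps [8].

## 2. Time-varying force allocation and standing assumptions

Let $\mathcal K\subset\mathbb R^n$ be a product of $m$ second-order cones $\{(v_0,\bar v):\|\bar v\|\le v_0\}$. The three-dimensional cone is denoted by $\mathcal Q_3$. Consider

$$
\min_x\ \tfrac12x^\top Qx+q(t)^\top x\quad\text{s.t.}\quad Gx+\omega(t)=0,\quad x\in\mathcal K. \tag{2.1}
$$

In grasping, $x$ contains the scaled contact forces and $\omega$ is the external wrench.

**Assumption 2.1.** The matrix $Q$ is symmetric positive definite, and $G\in\mathbb R^{\ell\times n}$ has full row rank, where $\ell=0$ is allowed. The function $g=(q,\omega)$ is continuously differentiable, and $g$ and $\dot g$ are bounded.

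For $z=(x,\mu,\lambda)$, write $v=x-\lambda$. Let $\Pi$ be the projector onto $\mathcal K$. The KKT points of (2.1) are the zeros of

$$
\mathcal R_0(z,t)=\big(Qx+q(t)+G^\top\mu-\lambda,\ \ Gx+\omega(t),\ \ x-\Pi(v)\big). \tag{2.2}
$$

The three blocks of a vector in residual space carry the superscripts $a,b,c$.

**Assumption 2.2** (Local error bound [13, Assumption 3.2]). There are KKT points $z^*(t)$ and constants $\kappa_0>0$, $\rho_0\in(0,\infty]$ such that, for all $t\ge0$,

$$
\|z-z^*(t)\|\le\kappa_0\|\mathcal R_0(z,t)\|\quad\text{whenever }\|z-z^*(t)\|\le\rho_0 .
$$

Both assumptions are in force throughout. A *program constant* is a number that depends only on $Q,G,\mathcal K,g,\kappa_0,\rho_0$.

## 3. Smoothed residual and consequences of the error bound

### 3.1. Smoothed projection

For one cone block and $\varepsilon>0$, put

$$
r=\sqrt{\|\bar v\|^2+\varepsilon^2},\qquad \psi_\pm=\sqrt{(v_0\pm r)^2+\varepsilon^2},\qquad
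A(v,\varepsilon)=\Big(\frac{\psi_++\psi_-}2,\ \frac{\psi_+-\psi_-}{2r}\,\bar v\Big).
$$

Extend $A$ blockwise. The smoothed projector of [13] is $\Pi^\varepsilon(v)=\frac12(v+A(v,\varepsilon))$. The map $A$ is even in $v$ and positively homogeneous in $(v,\varepsilon)$. It extends continuously to $A(v,0)=2\Pi(v)-v$. For $\varepsilon>0$, each block of $\Pi^\varepsilon(v)$ is a positive combination of $(1,\pm\bar v/r)$, so $\Pi^\varepsilon(v)\in\operatorname{int}\mathcal K$.

**Lemma 3.1** (Joint Lipschitz estimate). *Let $c_\Pi=\sqrt{m/2}$. For $\varepsilon,\varepsilon'\ge0$,*

$$
\|A(v,\varepsilon)-A(v',\varepsilon')\|^2\le\|v-v'\|^2+4c_\Pi^2(\varepsilon-\varepsilon')^2. \tag{3.1}
$$

*For $\varepsilon>0$, likewise, $\|DA(v,\varepsilon)[h,s]\|^2\le\|h\|^2+4c_\Pi^2s^2$.*

*Proof.* On one block, let $w=(\bar v,\varepsilon)/r$, which is a unit vector. Then $A$ is obtained from $\frac12(\psi_++\psi_-,(\psi_+-\psi_-)w)$ by deleting the last coordinate. We have $w\perp dw$, $|\psi_+-\psi_-|\le2r$, and $d\psi_\pm^2\le(dv_0\pm dr)^2+d\varepsilon^2$. Hence

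$$
\|dA\|^2\le\tfrac12(d\psi_+^2+d\psi_-^2)+r^2\|dw\|^2\le dv_0^2+d\varepsilon^2+dr^2+r^2\|dw\|^2=\|dv\|^2+2\,d\varepsilon^2 .
$$

Sum over the blocks and integrate along a segment. $\square$

Let $\mathcal R_\varepsilon$ be (2.2) with $\Pi^\varepsilon$ in place of $\Pi$. By (3.1), $\|\mathcal R_\varepsilon-\mathcal R_{\varepsilon'}\|\le c_\Pi|\varepsilon-\varepsilon'|$. The Jacobian in $z$ is

$$
\mathcal J_\varepsilon(z)=\begin{bmatrix}Q&G^\top&-I\\G&0&0\\I-P&0&P\end{bmatrix},\qquad P=D\Pi^\varepsilon(v),
$$

where $P$ is symmetric and $0<P<I$ [13, Lemma 3.1].

Every matrix of this form is nonsingular. Indeed, the first block $u$ of a kernel vector satisfies $u^\top(Q+P^{-1}-I)u=0$, so $u=0$, and then the other blocks vanish. Averaged Jacobians have the same form, so $\mathcal R_\varepsilon(\cdot,t)$ is injective. Moreover, for a program constant $L$,

$$
\|\mathcal J_\varepsilon(z)\|\le L,\qquad \|\mathcal J_\varepsilon(z)-\mathcal J_\varepsilon(z')\|\le\sqrt2. \tag{3.2}
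$$

### 3.2. Global consequences of the local error bound

**Lemma 3.2.** *The following statements hold.*

(i) *There is a program constant $r_0>0$ such that $\|\mathcal R_0(z,t)\|<r_0$ implies $\|z-z^*(t)\|\le\kappa_0\|\mathcal R_0(z,t)\|$.*

(ii) *The path $z^*$ is bounded and Lipschitz with constant $\kappa_0\sup\|\dot g\|$.*

(iii) *For each $B\ge0$, there is a constant $C_B$, depending only on $B$ and the program, such that for all $z$ and $t$,*

$$
\|z-z^*(t)\|\le C_B\big(\|\mathcal R_0(z,t)\|+(\|v\|-B)_+\big).
$$

(iv) *There are $\sigma>0$ and a bounded Lipschitz path $x^\circ$ such that $Gx^\circ(t)+\omega(t)=0$ and the ball of radius $2\sigma$ about $x^\circ(t)$ lies in $\mathcal K$.*

*Proof.* We may assume $\rho_0<\infty$.

(i) Suppose that $\delta=z-z^*(t)$ has norm greater than $\rho_0$. Put $y=\mathcal R_0(z,t)$ and $a=\Pi(v)-\Pi(v^*)=\delta_x-y^c$, where $\delta_v=v-v^*=\delta_x-\delta_\lambda$. The linear blocks give

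$$
\big|\delta_x^\top Q\delta_x-\langle\delta_x,\delta_\lambda\rangle\big|=\big|\langle\delta_x,y^a\rangle-\langle\delta_\mu,y^b\rangle\big|\le\|y\|\|\delta\|.
$$

Firm nonexpansiveness of $\Pi$ gives $\langle\delta_x-y^c,y^c-\delta_\lambda\rangle\ge0$, and hence $\langle\delta_x,\delta_\lambda\rangle\le\sqrt2\|y\|\|\delta\|$. With $c=3(1+\|Q^{-1}\|)$, it follows that

$$
\|\delta_x\|^2\le c\|y\|\|\delta\|,\qquad
\langle a,\delta_v\rangle=\|\delta_x\|^2-\langle\delta_x,\delta_\lambda\rangle-\langle y^c,\delta_v\rangle\le c\|y\|\|\delta\|.
$$

Let $s=\rho_0/\|\delta\|<1$ and $a_s=\Pi(v^*+s\delta_v)-\Pi(v^*)$. By firm nonexpansiveness and monotonicity,

$$
\|a_s\|^2\le s\langle a_s,\delta_v\rangle\le s\langle a,\delta_v\rangle\le c\rho_0\|y\|.
$$

The same bound holds for $\|s\delta_x\|^2$. Since $\mathcal R_0(z^*+s\delta,t)=(sy^a,sy^b,s\delta_x-a_s)$, Assumption 2.2 yields

$$
\rho_0/\kappa_0\le\|y\|+2\sqrt{c\rho_0\|y\|}.
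$$

Thus $\|y\|\ge r_0$ for a program constant $r_0>0$. Every point with a smaller residual lies within $\rho_0$ of $z^*(t)$, where Assumption 2.2 applies.

(ii) We have $\|\mathcal R_0(z^*(s),t)\|=\|g(t)-g(s)\|$. By (i), $\|z^*(s)-z^*(t)\|\le\kappa_0\|g(t)-g(s)\|$ whenever $\|g(t)-g(s)\|<r_0$. Subdividing time intervals gives the Lipschitz bound. Boundedness follows because finitely many open balls of radius $r_0$, centered in the range of $g$, cover that range.

(iii) For arbitrary $z$, in the notation of (i),

$$
\delta_x=y^c+a,\qquad \|a\|\le\|\delta_v\|,\qquad \delta_\lambda=\delta_x-\delta_v,\qquad G^\top\delta_\mu=y^a-Q\delta_x+\delta_\lambda .
$$

Hence $\|\delta\|$ is at most a program constant times $\|y\|+(\|v\|-B)_++B+\sup\|v^*\|$. If $\|y\|\ge r_0$, the last two terms are bounded by a fixed multiple of $\|y\|$. Otherwise use (i).

(iv) Let $\varepsilon_0=\rho_0/(3\kappa_0c_\Pi)$. The function $\|\mathcal R_{\varepsilon_0}(\cdot,t)\|$ is at most $\rho_0/(3\kappa_0)$ at $z^*(t)$, and at least twice that number on the sphere of radius $\rho_0$. It therefore has a minimizer $z^\circ(t)$ inside the ball. Since the Jacobian is nonsingular, this minimizer is a zero.

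By injectivity and the implicit function theorem, $z^\circ$ is continuously differentiable. By (ii), it stays in a compact set, on which $\mathcal J_{\varepsilon_0}^{-1}$ is bounded. Thus $z^\circ$ is Lipschitz, and $x^\circ=\Pi^{\varepsilon_0}(v^\circ)$ stays in a compact subset of $\operatorname{int}\mathcal K$. $\square$

Without equality constraints, the error bound is automatic. This is the standard bound for strongly monotone problems [4], and we record a convenient constant.

**Lemma 3.3.** *Let $\ell=0$, $W=(I+Q)^{-1}(I-Q)$, and $\kappa_0=2\sqrt2/(1-\|W\|)$. For each $\varepsilon\ge0$, the map $\mathcal R_\varepsilon(\cdot,t)$ has a zero, and*

$$
\|z-z'\|\le\kappa_0\|\mathcal R_\varepsilon(z,t)-\mathcal R_\varepsilon(z',t)\|\quad\text{for all }z,z'.
$$

*In particular, Assumption 2.2 holds with $\rho_0=\infty$.*

*Proof.* With $u=x+\lambda$, the equation $\mathcal R_\varepsilon(z,t)=y$ reads

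$$
v=Wu+2(I+Q)^{-1}(y^a-q),\qquad u=A(v,\varepsilon)+2y^c. \tag{3.3}
$$

Since $\|W\|<1$, the contraction principle gives a solution. For differences, both $\|\delta_u\|$ and $\|\delta_v\|$ are at most $2(\|\delta y^a\|+\|\delta y^c\|)/(1-\|W\|)$. Finally, $2\|\delta\|^2=\|\delta_u\|^2+\|\delta_v\|^2$. $\square$

## 4. The anchor-assisted network

Let $\varepsilon:[0,\infty)\to(0,1]$ be continuously differentiable with bounded derivative, and fix

$$
\nu\ge\sup_t\big(\|\dot g(t)\|+c_\Pi|\dot\varepsilon(t)|\big).
$$

Write $\mathcal R(z,t)=\mathcal R_{\varepsilon(t)}(z,t)$ and $\mathcal J=\mathcal J_{\varepsilon(t)}$, so that $\|\partial_t\mathcal R\|\le\nu$. The residual-cancellation field is $\mathcal F=-\mathcal J^{-1}(\gamma\mathcal R+\partial_t\mathcal R)$.

The network of [13] has an anchor $z_0$ and solvers $z_1,\dots,z_{N_s}$. Between corrections,

$$
\dot z_i=\mathcal F(z_i,t)+\mathcal J(z_i)^{-1}d_i+\xi_i,\qquad
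\xi_0=0,\qquad \xi_i=\alpha\sum_{j=1}^{N_s}a_{ij}\big[z_j(t-\tau_{ij}(t))-z_i(t)\big]\quad(i\ge1). \tag{4.1}
$$

Here $\alpha>0$ and $a_{ij}\ge0$. The delays $\tau_{ij}\in[0,\bar\tau]$ and the disturbances $d_i$ are measurable, with $\|d_i\|\le\bar d$. The solver histories on $[-\bar\tau,0]$ are continuous. The anchor, the data, and all reference functions are extended to negative times by their values at $0$.

At times $t_1<t_2<\cdots$, the solvers in a set $\mathcal P_k$ are corrected:

$$
z_i(t_k^+)=(1-\beta_i^k)z_i(t_k^-)+\beta_i^kz_0(t_k),\qquad |1-\beta_i^k|\le\varpi<1. \tag{4.2}
$$

In [13], $\mathcal P_k$ consists of the $p$ solvers with the largest values of $\pi_i\|z_i-z_0\|^2$, for fixed weights $\pi_i>0$. The event trigger there enforces $\Delta_{\min}\le t_{k+1}-t_k\le\Delta_{\max}$, with $t_0=0$. Section 5 uses only the lower bound $\Delta_{\min}>0$ and allows any sets $\mathcal P_k$.

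Solutions are right-continuous and are understood in the Carathéodory sense. They can be continued as long as they remain bounded. Put

$$
\alpha_i=\alpha\sum_ja_{ij},\qquad\bar\alpha=\max_i\alpha_i .
$$

Between corrections, the residuals $y_i(t)=\mathcal R(z_i(t),t)$ satisfy

$$
\dot y_i=-\gamma y_i+d_i+\mathcal J(z_i)\xi_i. \tag{4.3}
$$

Given a decay rate $\lambda_{\rm d}>0$ and a bounded function $f\ge0$, define

$$
f^\sharp(t)=\sup_{0\le s\le t}e^{-\lambda_{\rm d}(t-s)}f(s).
$$

Then $e^{\lambda_{\rm d}t}f^\sharp(t)$ is nondecreasing, and $\limsup f^\sharp=\limsup f$ as $t\to\infty$.

## 5. Stability and tracking analysis

### 5.1. Nodewise impulsive delay comparison

The following Halanay-type lemma does not require the jumps to contract.

**Lemma 5.1.** *Let $w_1,\dots,w_{N_s}\ge0$ be locally bounded on $[-\bar\tau,T)$ and, for $t\ge0$, locally absolutely continuous between the times $t_k$. Put $\bar w(t)=\max_j\sup_{[t-\bar\tau,t]}w_j$. Suppose that $e^{\lambda_{\rm d}t}H(t)$ is nondecreasing, that $w_i\le H(0)$ on $[-\bar\tau,0]$, and that*

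$$
\dot w_i\le-a_iw_i+a_i'\bar w+\tfrac12\Gamma H\ \ \text{a.e.},\qquad w_i(t_k^+)\le\max\{w_i(t_k^-),H(t_k)\},
$$

*where $a_i'\ge0$ and $a_i-\lambda_{\rm d}-a_i'e^{\lambda_{\rm d}\bar\tau}\ge\Gamma/2>0$. Then $w_i\le H$ on $[0,T)$.*

*Proof.* Fix $t'<T$. Put $f_i=e^{\lambda_{\rm d}t}w_i$, $Z=\max_i\sup_{[-\bar\tau,t']}f_i$, and $Z_0=e^{\lambda_{\rm d}t'}H(t')$. Suppose that $Z>Z_0$. On $[0,t']$,

$$
\dot f_i\le-(a_i-\lambda_{\rm d})(f_i-Z_i),\qquad Z_i=Z-\frac{\Gamma(Z-Z_0)}{2(a_i-\lambda_{\rm d})}\in[Z_0,Z).
$$

Neither the flow nor a jump can take $f_i$ above $Z_i$. Hence $Z\le\max_iZ_i<Z$, a contradiction. $\square$

### 5.2. Tracking under an explicit gain condition

A *reference tube* consists of constants $\kappa>0$, $\eta\ge0$, $\rho\in(0,\infty]$, a $\kappa\nu$-Lipschitz path $z^{\rm r}$, and a bounded $\nu$-Lipschitz function $b\ge0$ such that

$$
\|z-z^{\rm r}(t)\|\le\kappa\big(\|\mathcal R(z,t)\|+b(t)\big)\quad\text{if }\|z-z^{\rm r}(t)\|\le\rho, \tag{5.1}
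$$

$$
\|\mathcal J(z)-\mathcal J(z')\|\le\eta\quad\text{if }z,z'\text{ lie within }\rho+\kappa\nu\bar\tau\text{ of }z^{\rm r}(t). \tag{5.2}
$$

Put $\Theta=\kappa\eta$ and $\chi_0=\varpi(1+\Theta)$, and choose $\chi\ge1$ with $\chi>\chi_0$.

**Theorem 5.1** (Explicit tracking bound). *Given a reference tube, suppose that*

$$
\Gamma:=\gamma-\frac{\ln\chi}{\Delta_{\min}}-\bar\alpha\big[(1+2\Theta)\chi-1\big]>0. \tag{5.3}
$$

*Choose $\lambda_{\rm d}>0$ with $\lambda_{\rm d}+\bar\alpha(1+2\Theta)\chi(e^{\lambda_{\rm d}\bar\tau}-1)\le\Gamma/2$. Define $Y_0=\max_{i\ge0}\sup_{[-\bar\tau,0]}\|y_i\|$ and*

$$
H(t)=c_\chi\Big[e^{-\lambda_{\rm d}t}Y_0+\frac{\bar d+(1+2\Theta)\bar\alpha\nu\bar\tau}{\Gamma}+\Theta\Big(1+\frac{2\bar\alpha}\Gamma\Big)b^\sharp(t)\Big],\qquad c_\chi=\max\Big\{2,\frac{2+\Theta}{\chi-\chi_0}\Big\}.
$$

*If all histories lie within $\rho$ of $z^{\rm r}(0)$ and $\sup_t\kappa(\chi H+b)<\rho/3$, then the solution exists for all $t\ge0$, and*

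$$
\max_{0\le i\le N_s}\|z_i(t)-z^{\rm r}(t)\|\le\kappa\big(\chi H(t)+b(t)\big). \tag{5.4}
$$

*Proof.* Let $[0,T)$ be the largest interval on which the solution exists and all nodes stay within $\rho$ of $z^{\rm r}$. By (5.1), the initial errors are below $\rho/3$, so $T>0$. By (4.3),

$$
\|y_0(t)\|\le e^{-\lambda_{\rm d}t}Y_0+\bar d/\Gamma .
$$

Let $\bar y(t)$ be the supremum of the solver residual norms on $[t-\bar\tau,t]$, and let $z'=z_j(t-\tau_{ij}(t))$. By (5.1) and the Lipschitz bounds,

$$
\|\mathcal R(z',t)\|\le\bar y+\nu\bar\tau,\qquad \|z'-z_i\|\le2\kappa(\bar y+b+\nu\bar\tau).
$$

By (5.2), $\mathcal J(z_i)(z'-z_i)$ differs from $\mathcal R(z',t)-y_i$ by at most $\eta\|z'-z_i\|$. Therefore (4.3) gives

$$
\tfrac{d}{dt}\|y_i\|\le-(\gamma+\alpha_i)\|y_i\|+\alpha_i(1+2\Theta)\bar y+\tfrac12\Gamma H. \tag{5.5}
$$

Now consider a correction with gain $\beta$. Express $y_i^+-y_0$ and $y_i^--y_0$ through averaged Jacobians and apply (5.2). This gives

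$$
\|y_i^+-(1-\beta)y_i^--\beta y_0\|\le\varpi\eta\|z_i^--z_0\|.
$$

Together with (5.1), it yields

$$
\|y_i^+\|\le\chi_0\|y_i^-\|+(2+\Theta)\|y_0\|+2\Theta b\le\chi_0\|y_i^-\|+(\chi-\chi_0)H. \tag{5.6}
$$

Let $\phi=1$ before $t_1$, and let $\phi(t)=\chi^{(1-(t-t_k)/\Delta_{\min})_+}$ on $[t_k,t_{k+1})$ for $k\ge1$. Then $1\le\phi\le\chi$, $\phi(t_k^-)=1$, and $\phi(t_k^+)=\chi$. By (5.5) and (5.6), the functions $w_i=\|y_i\|/\phi$ satisfy Lemma 5.1 with

$$
a_i=\gamma+\alpha_i-\frac{\ln\chi}{\Delta_{\min}},\qquad a_i'=\alpha_i(1+2\Theta)\chi .
$$

Hence $\|y_i\|\le\chi H$, and (5.4) holds on $[0,T)$.

The errors are thus uniformly below $\rho/3$ on $[0,T)$. A correction multiplies the largest error by at most $3$. If $T$ were finite, the solution would therefore continue inside the tube beyond $T$. So $T=\infty$. $\square$

**Corollary 5.1** (Two choices of tube).

(i) *If $\varpi(1+\sqrt2\kappa_0)<1$ and*

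$$
\gamma>2\sqrt2\,\kappa_0\bar\alpha, \tag{5.7}
$$

*then (5.3) holds with $\chi=1$ for the tube $z^{\rm r}=z^*$, $\kappa=\kappa_0$, $\eta=\sqrt2$, $\rho=\rho_0$, $b=c_\Pi\varepsilon$. If also $\rho_0=\infty$, as in Lemma 3.3, then (5.4) holds for all histories and all $\bar d,\bar\tau$.*

(ii) *Let $z^*_\varepsilon(t)$ be a path of zeros of $\mathcal R$. Suppose that, within a fixed distance $\rho_R>0$ of this path, $\|\mathcal J^{-1}\|\le M_J$ and $\mathcal J$ is $L_J$-Lipschitz. For every $\gamma>0$, $\bar\alpha$, and $\varpi<1$, there are $\delta_*,C'>0$, independent of the trigger, with the following property. If the initial distances to $z^*_\varepsilon(0)$, $\bar d$, and $\nu\bar\tau$ are at most $\delta_*$, then for some $\lambda_{\rm d}>0$,*

$$
\max_i\|z_i(t)-z_\varepsilon^*(t)\|\le C'\Big[e^{-\lambda_{\rm d}t}Y_0+\frac{\bar d+\bar\alpha\nu\bar\tau}\gamma\Big].
$$

*Proof.* Part (i) follows from Assumption 2.2, Lemma 3.2(ii), and (3.2).

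For (ii), shrink $\rho_R$ so that $M_JL_J\rho_R\le1$. Taylor's formula gives (5.1) with $\kappa=2M_J$ and $b=0$, as in [13, Lemma 5.1]. The path has speed at most $M_J\nu$. If $\kappa\nu\bar\tau\le\rho\le\rho_R/2$, then (5.2) holds with $\eta=4L_J\rho$. Choose $\rho$ so small that $\chi_0<1$ and $4\Theta\bar\alpha\le\gamma$. Then $\chi=1$ is admissible and $\Gamma\ge\gamma/2$. By (3.2), $Y_0\le L\delta_*$, so the remaining hypotheses of Theorem 5.1 hold for small $\delta_*$. $\square$

### 5.3. Global estimate for a single node

With equality constraints, a bounded residual need not imply bounded multipliers. The next lemma controls them by means of a strictly feasible path.

**Lemma 5.2.** *There is a program constant $C\ge1$ with the following property. Let $\gamma\ge C(1+\nu+\bar d)$, and let $z$ solve $\dot z=\mathcal F+\mathcal J^{-1}d+\xi$ on $[s,t]$, where $\|d\|\le\bar d$ and $\xi$ is bounded. Suppose that either*

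(a) *$\|\xi\|\le\gamma/C$ on $[s,t]$, or*

(b) *$d^b-Gd^c-\dot\omega$ is Lipschitz with constant at most $\gamma^2/C$.*

*Then $E=\|z-z^*\|$ satisfies*

$$
E(t)\le C\Big[e^{-\gamma(t-s)/2}\big(E(s)+\varepsilon(s)\big)+\varepsilon(t)+\frac{\bar d}\gamma+\int_s^te^{-\gamma(t-r)/2}\|\xi(r)\|\,dr\Big]. \tag{5.8}
$$

*Proof. Step 1: linear identities.* Put $\tilde x=\Pi^\varepsilon(v)$, $\tilde\lambda=\Pi^\varepsilon(-v)$, and $y=\mathcal R(z,t)$. Then $\tilde x,\tilde\lambda\in\mathcal K$, $\tilde x-\tilde\lambda=v$, and $\tilde x+\tilde\lambda=A(v,\varepsilon)=:A$. In particular, $\|v\|\le\|A\|$. Since $x=\tilde x+y^c$ and $\lambda=\tilde\lambda+y^c$,

$$
G\tilde x=-\omega+y^b-Gy^c,\qquad \tilde\lambda-Q\tilde x-G^\top\mu=q-y^a+(Q-I)y^c .
$$

Let $\mathcal L=1+\gamma^{-1}d/dt$. Along a velocity $\mathcal F+\mathcal J^{-1}f$ we have $\mathcal Ly=f/\gamma$. With $G^\dagger$ the pseudoinverse of $G$, this gives

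$$
\begin{aligned}
G\mathcal L\tilde x&=G\hat x,\qquad \hat x:=x^\circ+\gamma^{-1}G^\dagger(f^b-Gf^c-\dot\omega),\\
\mathcal L\tilde\lambda-Q\mathcal L\tilde x-G^\top\mathcal L\mu&=q+\gamma^{-1}\big(\dot q-f^a+(Q-I)f^c\big).
\end{aligned} \tag{5.9}
$$

We use $f=d+\mathcal J\xi$ in case (a) and $f=d$ in case (b). In both cases, $\|f\|/\gamma\le(1+L)/C$ and $\nu/\gamma\le1/C$. For large $C$, the ball of radius $\sigma$ about $\hat x$ therefore lies in $\mathcal K$. By self-duality,

$$
\langle\hat x,w\rangle\ge\sigma\|w\|\quad\text{for all }w\in\mathcal K. \tag{5.10}
$$

Moreover, $\hat x$, $\mathcal L\varepsilon$, and the last right-hand side of (5.9) are bounded by program constants that do not depend on $C$.

*Step 2: an algebraic bound.* Suppose that $GX=G\bar x$ and $\Lambda=QX+G^\top M+\bar q$. Then

$$
\langle\bar x,X+\Lambda\rangle=\langle X,\Lambda\rangle+\langle\bar x-X,QX+\bar q\rangle+\langle\bar x,X\rangle .
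$$

The last two terms form a strictly concave quadratic in $X$. If $\|\bar x\|$, $\|\bar q\|$, and $\langle X,\Lambda\rangle$ are bounded above by program constants, it follows that

$$
\langle\bar x,X+\Lambda\rangle\le C_0 \tag{5.11}
$$

for a program constant $C_0>0$, whatever the size of $M$.

*Step 3: case (a).* Let $t>s$ and $\theta=e^{-\gamma(t-s)}$. Average over $[s,t]$ with the probability density $\gamma e^{-\gamma(t-r)}/(1-\theta)$. For absolutely continuous $h$, the average of $\mathcal Lh$ is $(h(t)-\theta h(s))/(1-\theta)$.

Let $X,\Lambda,M,\bar x,\bar\varepsilon$ be the averages of $\mathcal L\tilde x,\mathcal L\tilde\lambda,\mathcal L\mu,\hat x,\mathcal L\varepsilon$. Homogeneity gives $\theta A(s)=A(\theta v(s),\theta\varepsilon(s))$. Hence, by (3.1),

$$
4\langle X,\Lambda\rangle=\frac{\|A(t)-\theta A(s)\|^2-\|v(t)-\theta v(s)\|^2}{(1-\theta)^2}\le4c_\Pi^2\bar\varepsilon^2 .
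$$

Relations (5.9) and (5.10) are preserved by averaging. Thus (5.11) applies and gives

$$
\sigma\|A(t)\|\le\langle\bar x,A(t)\rangle\le\theta\|\bar x\|\|A(s)\|+C_0. \tag{5.12}
$$

*Step 4: case (b).* At almost every time, let $X,\Lambda,M$ be the values of $\mathcal L\tilde x,\mathcal L\tilde\lambda,\mathcal L\mu$ computed by the chain rule with $\dot z-\xi$ in place of $\dot z$. They satisfy (5.9) with $f=d$. Euler's identity for the homogeneous map $A$ gives

$$
X+\Lambda=DA(v,\varepsilon)[X-\Lambda,\mathcal L\varepsilon].
$$

By Lemma 3.1, $\langle X,\Lambda\rangle\le c_\Pi^2(\mathcal L\varepsilon)^2$. So (5.11) holds with $\bar x=\hat x$.

Along the actual solution,

$$
\dot A=\gamma(X+\Lambda-A)+D_vA\,(\xi_x-\xi_\lambda).
$$

The Lipschitz constant of $\hat x$ is at most $\operatorname{Lip}(x^\circ)+\|G^\dagger\|\gamma/C$, which is at most $\sigma\gamma/2$ for large $C$. By (5.10), the function $\Psi=\langle\hat x,A\rangle\ge\sigma\|A\|$ therefore satisfies

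$$
\dot\Psi\le-\tfrac\gamma2\Psi+\gamma C_0+\sqrt2\,\|\hat x\|\|\xi\|. \tag{5.13}
$$

*Step 5: conclusion.* We have $\|A(s)\|\le\|v(s)\|+2c_\Pi$, and $z^*$ is bounded. Denote the integral in (5.8) by $\Xi$. Either (5.12) or (5.13) gives, for a program constant $B$,

$$
\|v(t)\|\le B\big[1+e^{-\gamma(t-s)/2}E(s)+\Xi\big].
$$

By (4.3) and (3.2),

$$
\|\mathcal R_0(z(t),t)\|\le e^{-\gamma(t-s)}\big(LE(s)+c_\Pi\varepsilon(s)\big)+\bar d/\gamma+L\Xi+c_\Pi\varepsilon(t).
$$

Apply Lemma 3.2(iii) with this $B$, and enlarge $C$ if necessary. $\square$

### 5.4. Complete tracking estimate

Define the initial error and the displacement of the path over one delay by

$$
E_0=\max_{i\ge0}\sup_{[-\bar\tau,0]}\|z_i-z^*(0)\|,\qquad D_\tau=\sup_{|t-s|\le\bar\tau}\|z^*(t)-z^*(s)\|\le\kappa_0\nu\bar\tau .
$$

**Theorem 5.2** (Global and semiglobal tracking). *Under Assumptions 2.1 and 2.2, there is a program constant $C_*$ with the following property. Suppose that*

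$$
\gamma\ge C_*(1+\nu+\bar d+\bar\alpha),\qquad C_*\varpi\le e^{\gamma\Delta_{\min}/4}, \tag{5.14}
$$

*and that at least one of the following conditions holds:*

(A) *$\gamma\ge C_*\bar\alpha E_0$;*

(B) *for each solver $i$, the function $d_i^b-Gd_i^c-\dot\omega$ is Lipschitz with constant at most $\gamma^2/C_*$.*

*Choose $\lambda_{\rm d}\in(0,\gamma/4]$ with $C_*\bar\alpha e^{\lambda_{\rm d}\bar\tau}\le2\gamma$. Then every solution of (4.1)–(4.2) exists for all $t\ge0$, and*

$$
\max_{0\le i\le N_s}\|z_i(t)-z^*(t)\|\le C_*\Big[e^{-\lambda_{\rm d}t}E_0+\frac{\bar d+\bar\alpha D_\tau}{\gamma}+\varepsilon^\sharp(t)\Big]. \tag{5.15}
$$

By (5.14), an admissible $\lambda_{\rm d}$ exists for every $\bar\tau$. Under (B), the initial histories are unrestricted.

*Proof.* Let $C$ be the constant of Lemma 5.2, and put

$$
C_1=2+2\sup\|z^*\|,\qquad C_*=324C^3(1+C_1).
$$

Denote the bracket in (5.15) by $S(t)$. Then $S\le E_0+C_1$, and $e^{\lambda_{\rm d}t}S(t)$ is nondecreasing.

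Fix a time $T$ such that the solution exists on $[0,T]$ and every solver satisfies (a) or (b) of Lemma 5.2 there. Put

$$
f_i(t)=e^{\lambda_{\rm d}t}\|z_i(t)-z^*(t)\|,\qquad Z=\max_{i\ge1}\sup_{[-\bar\tau,T]}f_i,\qquad \Sigma=e^{\lambda_{\rm d}T}S(T).
$$

The anchor satisfies (a) and never jumps. Hence (5.8) gives $f_0\le3C\Sigma$ on $[0,T]$.

For a solver,

$$
\|\xi_i(r)\|\le\bar\alpha\big(2e^{\lambda_{\rm d}(\bar\tau-r)}Z+D_\tau\big).
$$

If this solver is not corrected in $(s,t]$, then (5.8) and the choice of $\lambda_{\rm d}$ give

$$
f_i(t)\le Ce^{-\gamma(t-s)/4}f_i(s)+\mathcal I,\qquad \mathcal I=2C\Sigma+\frac{16C}{C_*}Z. \tag{5.16}
$$

Let $F_0=f_i(0)\le\Sigma$, and let $F_j$ be the value of $f_i$ just after the $j$th correction of this solver. These times are at least $\Delta_{\min}$ apart. By (4.2), (5.14), and (5.16),

$$
F_{j+1}\le\varpi\big(Ce^{-\gamma\Delta_{\min}/4}F_j+\mathcal I\big)+6C\Sigma\le\tfrac12F_j+\mathcal I+6C\Sigma .
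$$

Thus $F_j\le2\mathcal I+12C\Sigma$ for all $j$. Applying (5.16) once more yields

$$
Z\le3C\mathcal I+12C^2\Sigma=18C^2\Sigma+\frac{48C^2}{C_*}Z\le18C^2\Sigma+\tfrac12Z .
$$

Consequently,

$$
\max_{i\ge0}\|z_i(T)-z^*(T)\|\le36C^2S(T)\le B_0:=36C^2(E_0+C_1). \tag{5.17}
$$

Under (B), hypothesis (b) always holds. So (5.17) is valid throughout the existence interval, and the solution is bounded and global.

Under (A), consider the largest interval on which the solution exists and all errors are at most $4B_0$. There,

$$
\|\xi_i\|\le\bar\alpha(8B_0+D_\tau)\le9\bar\alpha B_0\le324C^2(1+C_1)\frac{\gamma}{C_*}=\frac\gamma C .
$$

So hypothesis (a) holds, and by (5.17) the errors are in fact at most $B_0$. A correction can raise them to at most $3B_0$. The interval therefore has no finite endpoint.

In both cases, (5.17) proves (5.15). $\square$

**Corollary 5.2** (Ultimate and exact tracking). *Under the hypotheses of Theorem 5.2,*

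$$
\limsup_{t\to\infty}\max_i\|z_i(t)-z^*(t)\|\le C_*\Big[\frac{\bar d+\bar\alpha D_\tau}\gamma+\limsup_{t\to\infty}\varepsilon(t)\Big].
$$

*If $\bar d=0$, $D_\tau=0$, and $\varepsilon(t)=O(e^{-\lambda_\varepsilon t})$ with $\lambda_\varepsilon>0$, then all errors decay exponentially at rate $\min\{\lambda_{\rm d},\lambda_\varepsilon\}$.*

The condition $D_\tau=0$ covers moving problems without delay and static problems with any bounded delay.

**Remark 5.1** (Unloading contacts). Take $\ell=0$, $Q=I$, $\mathcal K=\mathcal Q_3$, and $q(t)=(\sin t,0,0)$. By Lemma 3.3, Corollary 5.2 applies with $\varepsilon(t)\to0$. By (3.3), the smoothed path has $v=0$ whenever $t$ is a multiple of $\pi$. Since $D\Pi^\varepsilon(\varepsilon w)=D\Pi^1(w)$, the Lipschitz constant of $\mathcal J$ near these points grows like $1/\varepsilon$. Hence the regularity hypothesis of [13, Theorem 5.3] fails for every vanishing schedule.

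**Remark 5.2** (Relation to the impulsive-delay condition). Let $q_{\rm c}$ be the Top-$p$ contraction factor, denoted by $q$ in [13]. In the notation of that paper, its condition (5.20) requires $a_s+b_s<|\ln q_{\rm c}|/\Delta_{\max}$. Considering the row with the largest weight $\pi_i$ shows that $a^\pi_{\rm del}\ge d_{\min}$. Its definitions (4.5) and (5.16) then give

$$
a_s+b_s\ge2L_F+\alpha d_{\min}(\vartheta_\tau+\vartheta_\tau^{-1}-2)\ge2L_F\ge2\gamma .
$$

That condition thus forces $\gamma<|\ln q_{\rm c}|/(2\Delta_{\max})$, which is below $0.87$ for the nominal trigger. In contrast, (5.14) holds for all large $\gamma$ with the trigger unchanged.

One case of [13, Theorem 5.3] is not recovered here: low gain and frequent corrections, with distant solvers or a large delay mismatch, when the trajectories are assumed to remain in a regularity domain.

## 6. Sharpness and a robotic application

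### 6.1. Necessity of a gain condition

**Theorem 6.1** (Failure of tracking). *Let $0<\alpha\le\gamma$, $p\ge1$, and $\beta_i^k=\beta\in(0,1]$. Fix any trigger parameters and bounded delays. For every sufficiently small constant $\varepsilon>0$, there is a static program with $\mathcal K=\mathcal Q_3^6$ and $\ell=0$ that satisfies Assumption 2.2 with*

$$
\rho_0=\infty,\qquad\kappa_0<5\cdot10^5\,\gamma/\alpha,
$$

*and has the following property. An undisturbed Top-$p$ network with $N_s=p+3$, $\bar\alpha=\alpha$, and suitable weights $\pi_i$ has a bounded solution whose anchor rests at the smoothed KKT point, while*

$$
\max_i\|z_i(t)-z^*\|>30\quad\text{for all }t\ge0 .
$$

*Proof.* We construct a spurious equilibrium of three solvers on a directed cycle. We then add $p$ solvers that receive all corrections. Put $\theta=\alpha/(\alpha+\gamma)\le\frac12$, and read indices modulo $3$.

*Step 1: one cone block.* Let

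$$
w_1=(3,2,2),\qquad w_2=(51,50,-10),\qquad w_3=(0,\theta,0),\qquad V_i=w_i-\theta w_{i+1}.
$$

Define $h_1,h_2,h_3\in\mathbb R^3$ as the unique solution of

$$
h_i-\theta h_{i+1}=U_i:=(1-\theta)A(w_i,\varepsilon)+\theta D_vA(w_i,\varepsilon)(w_i-w_{i+1}). \tag{6.1}
$$

Near each $w_i$, the formula for $A$ is smooth up to $\varepsilon=0$, so we first compute at $\varepsilon=0$. There, Euler's identity gives $U_i=D_vA(w_i,0)V_i$. Since $w_1,w_2\in\operatorname{int}\mathcal Q_3$, we have $U_1=V_1$ and $U_2=V_2$. Near $w_3$, $A(v,0)=(\|\bar v\|,v_0\bar v/\|\bar v\|)$. Therefore

$$
V_3=\theta(-3,-1,-2),\qquad U_3=\theta(-1,-3,0),\qquad \sum_iV_i=(1-\theta)(54,\,52+\theta,\,-8).
$$

For a triple $f$, let $\mathcal S(f)=\sum\|f_i\|^2-\frac13\|\sum f_i\|^2$. Direct calculation gives

$$
\mathcal S(U)-\mathcal S(V)=\tfrac43\theta(1-\theta)(6+\theta)-8\theta^2\ge\tfrac\theta3,\qquad
\mathcal S(U)\le\sum\|V_i\|^2\le\tfrac94\sum\|w_i\|^2<12000 .
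$$

The operation $f_i\mapsto f_i-\theta f_{i+1}$ multiplies $\mathcal S$ by $1+\theta+\theta^2$. Thus $s=(\mathcal S(w)/\mathcal S(h))^{1/2}$ satisfies

$$
1-s\ge\tfrac12(1-s^2)>\theta/72000. \tag{6.2}
$$

Summing the first coordinates in (6.1) also gives

$$
T_*:=\sum_i\big(h_i-A(w_i,\varepsilon)\big)_0=\frac{2\theta}{1-\theta}-\theta>0 .
$$

By continuity, (6.2) and $T_*>0$ persist for small $\varepsilon>0$. Fix such an $\varepsilon$.

*Step 2: the program.* In $\mathbb R^{18}$, put

$$
v_i=(w_i,w_{i+1},w_{i+2},-w_i,-w_{i+1},-w_{i+2}),\qquad u_i=(h_i,h_{i+1},h_{i+2},h_i,h_{i+1},h_{i+2}).
$$

Let $v_i'$ and $u_i'$ be these vectors minus their respective means. They form two centered equilateral triangles in orthogonal planes, and $\|v_i'\|=s\|u_i'\|$.

Define $Wu_i'=v_i'$ and $Wv_i'=s^2u_i'$, with $W=0$ on the orthogonal complement of the two planes. Then $W$ is symmetric, $\|W\|=s<1$, and $v_i=Wu_i+c$ for a common vector $c$. Set

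$$
Q=(I+W)^{-1}(I-W)>0,\qquad q=-\tfrac12(I+Q)c .
$$

Lemma 3.3, (6.2), and $\theta\ge\alpha/(2\gamma)$ give the stated bound on $\kappa_0$.

Let $z_i=(\frac12(u_i+v_i),\frac12(u_i-v_i))$ for $i=1,2,3$, and let solver $i$ receive only the state of solver $i+1$, with weight one. By (3.3), the linear residual vanishes at all three points. Since $A$ is even, (6.1) is the remaining block of

$$
\gamma\mathcal R(z_i)=\alpha\mathcal J(z_i)(z_{i+1}-z_i).
$$

With constant histories, these three solvers therefore remain at rest until one of them is corrected. Moreover, $\|z_1-z_2\|\ge\|w_1-w_2\|>68$, so one of them is farther than $30$ from $z^*$.

*Step 3: the corrections.* Add $p$ solvers that receive only $z_1$, with weight one. Start them and the anchor at the zero of $\mathcal R_\varepsilon$.

By Euler's identity, $\mathcal R(z)-\mathcal J(z)z$ is bounded. By Lemma 3.3, $\|\mathcal J^{-1}\|\le\kappa_0$. Hence $\mathcal F(z)+\gamma z$ is bounded, and every sufficiently large ball about the origin is forward invariant for the network.

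Let $T(z)$ be the sum of the first coordinates of the six blocks of $\mathcal R^c(z)=\frac12(u-A(v,\varepsilon))$. The function $\psi_++\psi_-$ is convex in $(v_0,r)$ and nondecreasing in $r\ge0$, and $r$ is convex in $\bar v$. So $T$ is concave. It vanishes at the anchor, and $T(z_1)=T_*$. Along each added solver, concavity gives

$$
\dot T=-\gamma T+\alpha DT(z)[z_1-z]\ge-(\gamma+\alpha)T+\alpha T_*,\qquad T^+\ge(1-\beta)T^- .
$$

Thus $T\ge0$ at all times. Just before each event,

$$
T\ge\theta\big(1-e^{-(\gamma+\alpha)\Delta_{\min}}\big)T_*>0 .
$$

Since $T$ is Lipschitz, each added solver is then at least some distance $\delta_1>0$ from the anchor, and $\delta_1$ does not depend on the weights.

Give the first three solvers weight one. Give each added solver a weight greater than $\delta_1^{-2}\max_{i\le3}\|z_i-z_0\|^2$. By induction on the events, the Top-$p$ rule always selects the added solvers. The first three never move. $\square$

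Taking $\beta=1$ and letting $\varepsilon\to0$ shows that the factor $2\sqrt2$ in (5.7) cannot be replaced by $10^{-6}$. On a large invariant ball, the example also satisfies every hypothesis of [13, Theorem 5.3] except the impulsive-delay condition. That condition therefore cannot simply be deleted when the solvers may start far from the path.

**Remark 6.1** (The gain must dominate the data speed). Take $\mathcal K=\mathcal Q_3$, $Q=G=I$, $q=0$, and $\omega=-(2+\cos t,0,0)$. Near the path, $\mathcal R_0$ is affine and nonsingular, so Assumption 2.2 holds. Start an undisturbed anchor with $\tilde x(0)=(1,0,0)$. The first identity in the proof of Lemma 5.2 gives

$$
\tilde x(t)=(2+\cos t-2e^{-\gamma t},0,0).
$$

Since $\tilde x\in\operatorname{int}\mathcal K$, the solution ceases to exist by time $\pi$ whenever $\gamma\le(\ln2)/\pi$.

**Remark 6.2** (The delay term has the right order). Let $d_i=0$, $\alpha_i=\bar\alpha$, $\tau_{ij}=\bar\tau$, and $\gamma\Delta_{\min}\ge1$. Suppose that $\dot\omega$ is constant on $[t_k-\bar\tau,t_k+1/\gamma)$. On $[t_k,t_k+1/\gamma)$,

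$$
\dot y_i^b=-\gamma y_i^b+\alpha\sum_ja_{ij}\big[y_j^b(t-\bar\tau)-y_i^b\big]+\bar\alpha\bar\tau\dot\omega .
$$

Integrating shows that the supremum of $\|y^b_j\|=\|G(x_j-x^*)\|$, over all solvers and the longer interval, is at least $\bar\alpha\bar\tau\|\dot\omega\|/(3\gamma+2\bar\alpha)$.

### 6.2. Four-contact force allocation

Consider application A2 of [13] with its nominal parameters

$$
\gamma=5,\qquad \bar\alpha=0.3,\qquad \varpi=0.35,\qquad \bar\tau=0.03,\qquad \varepsilon(t)=10^{-5}+(10^{-2}-10^{-5})e^{-0.4t}.
$$

The data in [13, Appendix A] give $Q=I$, $z^*=(x_{\rm ref},0,0)$, $\|\dot x_{\rm ref}\|\le0.1013$, and

$$
GG^\top=\operatorname{diag}\big(4,\,4,\,\tfrac{100}9,\,\tfrac{25}{72},\,\tfrac{25}{72},\,\tfrac14\big).
$$

Hence $\nu=0.36$ is admissible.

Each block of $x_{\rm ref}$ satisfies $x_0-\|\bar x\|\ge0.64$. Within distance $0.27$ of $z^*$, each block of $v$ therefore satisfies $v_0-\|\bar v\|\ge0.1$ and $v_0-r\ge0.09$. In this ball,

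$$
\mathcal R_0=(\delta_x+G^\top\delta_\mu-\delta_\lambda,\ G\delta_x,\ \delta_\lambda).
$$

Decompose this linear map along the singular directions of $G$. For a singular value $s\ge\frac12$, the inverse has squared Frobenius norm $1+3s^{-2}+s^{-4}\le29$. On each direction of $\ker G$, the value is $3$. So $\kappa=5.4$ is admissible.

In the same ball, each block satisfies

$$
\|\Pi^\varepsilon(v)-v\|\le\frac{\varepsilon^2}{4(v_0-r)},\qquad 0<I-P\le\frac{\varepsilon^2}{4(v_0-r)^2}I .
$$

The second bound follows from the formula for $P$ in the proof of [13, Lemma 3.1]. Since $\kappa\nu\bar\tau<0.06$, we obtain a reference tube about $z^*$ with $\rho=0.21$, $b=6\varepsilon^2$, and $\eta=0.0044$. Then $\Theta<0.024$, and $\chi=1$ gives

$$
\Gamma>4.98,\qquad c_\chi<3.2,
$$

with $\lambda_{\rm d}=2.4$ admissible.

Let $\bar d=0$, and let the histories lie in the tube with $Y_0\le0.003$. Then $\kappa(H+b)<0.068<\rho/3$. Theorem 5.1 gives exponential approach at rate $2.4$ and

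$$
\limsup_{t\to\infty}\max_i\|z_i(t)-z^*(t)\|<0.012 .
$$

This certifies the nominal parameters for initial states near the path. It does not cover the larger random initial errors used in the simulations of [13].

## 7. Conclusions

Under bounded data and a local KKT error bound, a sufficiently large residual gain makes the network of [13] track the moving KKT path for every bounded delay and for arbitrarily small smoothing. No invariant domain, uniform Jacobian regularity, or impulsive-delay condition is assumed. The estimate is semiglobal for measurable disturbances and global under the Lipschitz condition (B). For programs without equality constraints and corrections close to full resets, the explicit threshold $2\sqrt2\,\kappa_0\bar\alpha$ is optimal up to an absolute constant, uniformly over graphs and Top-$p$ weights.

The constant $C_*$ is obtained partly by compactness and is not computed. With equality constraints, it remains open whether one gain serves all initial histories when the disturbances are only measurable. The counterexample uses a directed graph and unequal weights, so better thresholds may hold for the complete graph with equal weights.
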